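# Checking versus Solving in Dynamic Discrete Choice: The Evaluation Cost of Approximation-Robust Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation-robust inference takes an approximate solution of a dynamic program and bounds its error with certainty. We ask how many evaluations of the model's primitives, beyond an initial pilot, a good approximation can save. Suppose payoffs are bounded and the expected maximum over the shocks is analytic, as in logit and probit models. We give a procedure that bounds value differences or likelihood ratios to within $2\varepsilon$. In each model it uses at most $O(\log^2(1/\varepsilon))$ times the evaluations that any method needs for width $\varepsilon$, even a method handed the exact solution. This holds when prior knowledge consists of bounds on the terms of a series expansion. It also holds under Lipschitz bounds in any metric, if the competing method must allow a Lipschitz constant 70 times larger. The constant grows exponentially with the error of the pilot, but does not otherwise depend on the state space or the number of parameters. The squared logarithm is sharp, and without shocks the saving can be of order $1/\varepsilon$. These results do not count running time. For series with finitely many scalar coefficients and finitely many statistics, a polynomial-time procedure is optimal up to constant factors once the pilot error is below a multiple of $\varepsilon^{1/3}$. The exponent cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

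---

Likelihood inference in a dynamic discrete choice model requires the solution of a dynamic program at many parameter values (Rust, 1987). When the state space is large, researchers replace the solution with an approximation (Keane and Wolpin, 1994; Arcidiacono et al., 2013), and the usual confidence sets ignore the resulting error. Deaner (2020) proposes a remedy. The researcher obtains an approximate value function in any way she likes, applies the Bellman operator to it on a grid, and converts the results into bounds on value differences and on the likelihood. The bounds hold however poor the approximation is.

The appeal of this approach rests on the idea that checking a solution is cheaper than finding one. A good approximation might show which states matter and which errors cancel between choices, so that a small grid certifies what would otherwise take a large one. We determine how large this saving can be.

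Our benchmark is the fewest evaluations of payoffs and transitions with which a method can guarantee bounds of width $\varepsilon$ in a given model. The method may be handed any advice, including the exact solution, but its bounds must remain valid if the advice is wrong. For bounded models with logit, probit or other analytic choice probabilities, we show that a procedure with no advice attains width $2\varepsilon$ within a factor $O(\log^2(1/\varepsilon))$ of this benchmark. The comparison holds model by model, and for all parameter values at once. For likelihood ratios from $n$ observations the factor is $O(\log^2(n/\varepsilon))$.

We consider two forms of prior knowledge: bounds on the terms of a series, and Lipschitz bounds. In the second case the benchmark is defined with a larger Lipschitz constant. In both cases the constant in our bound is exponential in the error of a pilot that all methods receive for free. We show that neither qualification can be dropped, that the squared logarithm is sharp, and that the result fails without shocks.

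The procedure economizes on evaluations rather than on time. For series with scalar coefficients we identify when both can be achieved: the threshold is a pilot error of order $\varepsilon^{1/3}$. Throughout, we study bounds that hold with certainty. Monte Carlo methods whose guarantees can fail with positive probability, such as that of Rust (1997), are not covered.

Chow and Tsitsiklis (1989, 1991) determine the worst-case cost of Lipschitz dynamic programs, which says little about a particular model. Adaptive grids aim to do better in particular models (Grüne, 1997; Munos and Moore, 2002; Brumm and Scheidegger, 2017), and Grover et al. (2022) give convergent upper and lower bounds on uncountable state spaces. Comparisons that hold instance by instance, in the sense of Fagin et al. (2003), are known for shortest paths (Dechter and Pearl, 1985), univariate integrals (Baran et al., 2008) and maxima of Lipschitz functions (Bachoc et al., 2021). Those targets are monotone in the unknown function, so upper and lower envelopes give the extreme cases. Value differences and likelihood ratios are not monotone, and we know of no such comparison for them.

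Our methods come from the query complexity of Boolean functions, where the same comparison is studied by Grossman et al. (2020) and Liu and Mande (2026). Repeatedly evaluating a candidate certificate is the strategy of Beals et al. (2001). The polynomial argument that limits the number of repetitions is that of Nisan and Szegedy (1994), and we obtain the polynomial by a change of variables like that of Barvinok (2016). To bring these ideas to dynamic programs we use a complex extension of the Bellman equation whose radius does not depend on the state space, and a way to splice many Lipschitz models together without their Lipschitz constants adding up.

Section 1 sets out the model and the measure of cost. Section 2 gives the main theorem and the matching lower bounds. Section 3 applies the theorem to inference, Section 4 studies running time, and Section 5 concludes. Proofs are in the appendix.

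## 1 Background

### The Decision Problem

An agent in state $s$, an element of a measurable space $\mathcal S$ with measurable singletons, chooses $d$ from a finite set $\mathcal D$. Write $x=(s,d)$. She receives $u(x)$ plus a shock $\nu(d)$, where the vector $\nu$ is integrable and drawn independently each period. Define
$$G(q)=E\max_d\{q_d+\nu(d)\}-E\max_d\nu(d).$$
Let $K(x)$ be the discount factor times the distribution of the next state. We allow the problem to end with positive probability, so $K(x)$ is any nonnegative measure of mass at most $\beta<1$. The choice-specific values solve
$$Q(x)=T[Q](x)=u(x)+\int G\big(Q(s',\cdot)\big)\,K(x)(ds').$$

The primitives depend on a parameter $\theta$ in an arbitrary set $\Theta$. Write $M(x)=(u_\theta(x),K_\theta(x))_{\theta\in\Theta}$. Fix $B>0$, let $|K|$ denote the total variation mass of a signed or complex measure, and put
$$\|M(x)\|=\sup_\theta\big\{|u_\theta(x)|+B|K_\theta(x)|\big\},\qquad \|M\|=\sup_x\|M(x)\|.$$
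A *model* is a measurable collection of primitives with $K_\theta(x)\ge0$, $|K_\theta(x)|\le\beta$ and $\|M\|\le B$. Each model has a unique bounded solution $Q_\theta$, and $|Q_\theta|\le B$. The standard case with $|u|\le b$ corresponds to $B=b/(1-\beta)$.

**Assumption A.** $G$ is real analytic.

The partial derivatives of $G$ are the choice probabilities, which sum to one. So under Assumption A there is $\tau\in(0,B]$ such that $G$ extends holomorphically to the convex set
$$\mathcal N=\{q\in\mathbb C^{\mathcal D}:\operatorname{dist}_\infty(q,[-B,B]^{\mathcal D})<\tau\}$$
with $\sum_d|\partial_dG|\le1+(1-\beta)/4$ there. We fix such a $\tau$ and set
$$r=(1-\beta)\tau/5 .$$
For logit shocks the sum is at most $1/\cos\tau$, so $\tau=\min\{B,\sqrt{1-\beta}/2\}$ works for any number of choices. For nondegenerate normal shocks, $G$ is a Gaussian convolution of a Lipschitz function and is therefore analytic.

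The researcher wants to bound a possibly infinite family $\mathcal F$ of *statistics*. Each is a finite sum
$$f(M)=\sum_\ell g_\ell\big(Q_{\theta_\ell}(s_\ell,\cdot)\big).$$
Here each $g_\ell$ is real on real arguments and is holomorphic and Lipschitz on $\mathcal N$ in the supremum norm. For each $f$, the Lipschitz constants sum to at most $\Gamma$. A value difference $Q_\theta(s,d)-Q_\theta(s,d')$ has $\Gamma=2$. Likelihood ratios are treated in Section 3.

### Prior Knowledge

No finite calculation bounds the error on an infinite state space without some prior knowledge. We describe that knowledge by a class $\mathcal M$ containing the true model. We also specify a comparison class $\mathcal M^+\supseteq\mathcal M$, a set $A_0$ of free evaluations, and a *pilot error* $h$.

*Lipschitz classes.* Let $\rho\le2B$ be a known pseudometric on state-choice pairs, measurable in each argument. For each $x$, let $\mathcal C(x)$ be a known convex set of possible values of $M(x)$. Let $\mathcal M(\lambda)$ contain the models with $M(x)\in\mathcal C(x)$ and
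$$\|M(x)-M(x')\|\le\lambda\rho(x,x')\quad\text{for all }x,x'.$$
We take $\mathcal M=\mathcal M(1)$ and $\mathcal M^+=\mathcal M(70)$. An *evaluation* at $x$ reveals $M(x)$, after which the Bellman operator can be applied at $x$ to any function. The number of evaluations is thus the size of the grid. The pilot $A_0$ is a nonempty finite grid, and $h=\sup_x\rho(x,A_0)\le 2B$.

This includes the setting of Deaner (2020, Theorem 2), in which payoffs are known and total variation distances between transitions are bounded. It also includes the case of no smoothness, $\rho(x,x')=2B$ for $x\ne x'$, in which $\mathcal M^+=\mathcal M$.

*Series classes.* Here $M=\bar M+\sum_jm_j$, where $\bar M$ is a known pilot model and each term $m_j$ lies in a known convex set $\mathcal C_j$ of signed primitives. Every such sum is assumed to be a model, and $\mathcal M=\mathcal M^+$ is the set of these sums. An evaluation at $j$ reveals $m_j$. We take $A_0=\emptyset$ and assume that
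$$h=\sup_x\sum_j\sup_{m\in\mathcal C_j}\|m(x)\|<\infty .$$
Wavelet and sparse-grid expansions with bounded coefficients have this form, with higher smoothness expressed by faster decay of the bounds.

### Robust Methods and Certificates

A *method* receives advice, chooses evaluations adaptively and possibly at random, and reports an interval for each $f\in\mathcal F$. The advice can be anything, such as a fitted neural network or the exact solution. The method is *robust* for a class if its intervals contain the true statistics for every model in the class, every piece of advice, and every outcome of its randomization. Its *cost* is the number of evaluations outside $A_0$.

A finite set $A\supseteq A_0$ is an *$\varepsilon$-certificate* for $M$ if
$$|f(Y)-f(Y')|\le\varepsilon$$
for all $f\in\mathcal F$ and all $Y,Y'\in\mathcal M^+$ that agree with $M$ on $A$. Let $N(M,\varepsilon)$ be the least value of $|A\setminus A_0|$ over such sets, or infinity if there is none.

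This number is exactly the cost of checking with the best possible advice. Suppose a method that is robust for $\mathcal M^+$ reports intervals of width at most $\varepsilon$ in the model $M$. With the same advice and randomization, it makes the same report in every model that agrees with $M$ at the evaluated points. Those points therefore form a certificate. Conversely, advice that names a smallest certificate lets a method evaluate it and report the exact range of each statistic.

## 2 Bounding the Value of an Approximation

The following procedure uses no advice. It guesses a model, finds the evaluations that would certify the guess, and makes those evaluations in the true model.

**Algorithm 1.** For $i=1,2,\dots$:

1. Find the range of each $f\in\mathcal F$ over the models in $\mathcal M$ that agree with the evaluations on $A_{i-1}$. If every range has width at most $2\varepsilon$, report the ranges and stop.
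2. Otherwise, choose a model $Z_i\in\mathcal M$ that agrees with the evaluations on $A_{i-1}$, and an $\varepsilon$-certificate for $Z_i$.
3. Evaluate the true model on this certificate, and add it to $A_{i-1}$ to form $A_i$.

By Step 1, the algorithm is robust for $\mathcal M$.

**Theorem 1.** *Suppose Assumption A holds, $\mathcal M$ is a Lipschitz or series class, and $0<\varepsilon\le B\Gamma$. There is an absolute constant $C$ such that, however the choices in Step 2 are made, Step 3 is carried out at most*
$$R=Ce^{Ch/r}\log^2(2B\Gamma/\varepsilon)$$
*times. Suppose the true model $M\in\mathcal M$ has $N(M,\varepsilon)<\infty$, and Step 2 always chooses the model and certificate so that the certificate is as small as possible. Then the algorithm reports intervals of width at most $2\varepsilon$ at a cost of at most*
$$R\cdot N(M,\varepsilon).$$

Given $B$, $\Gamma$ and $h/r$, the factor $R$ does not depend on the number of states, the dimension of $\rho$, the parameter set, or the number of statistics. If the pilot has $h\le r$, the leading constant is absolute. That requirement involves neither $\varepsilon$ nor the sample size.

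To see why the theorem holds, suppose two models still fit all the evaluations after $R$ rounds. Attach to both the same $R$ switches, where switch $i$ replaces the model by $Z_i$ near the points evaluated in round $i$. If any switch is on, the two modified models match some $Z_i$ on its certificate, so their statistics are within $\varepsilon$. If the original models were far apart, the gap between them would detect whether all the switches are off. A polynomial needs degree of order $\sqrt R$ to do this. But analyticity makes the gap close to a polynomial of degree $O(\log(1/\varepsilon))$.

In Lipschitz classes the benchmark must be robust for a larger class than Algorithm 1. For models with slack in the Lipschitz bound, this difference can be traded for a small loss of accuracy. Let $N^\circ(M,\varepsilon)$ be defined like $N(M,\varepsilon)$, with $\mathcal M$ in place of $\mathcal M^+$.

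**Corollary 1.** *Under Assumption A, suppose that $M\in\mathcal M(1/2)$, $0<h\le r/142$ and $0<\varepsilon\le\Gamma\tau$. Then*
$$N\big(M,\,6\varepsilon(\Gamma\tau/\varepsilon)^{\eta}\big)\le N^\circ(M,\varepsilon),\qquad \eta=\frac{\log560}{\log\big(r/(71h)\big)} .$$

So for such models Algorithm 1 attains width $O(\varepsilon^{1-\eta})$ within a squared logarithm of the best method for the same class. The loss $\eta$ tends to zero with the pilot error.

The next theorem shows that each feature of Theorem 1 is needed. In it, $\beta=1/2$, the state space is finite, and $\mathcal F$ is a single value difference. Parts (a) to (c) use the class with no smoothness and no further restrictions, so that $\mathcal M^+=\mathcal M$.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for methods that are robust for $\mathcal M$ and receive no advice.*

*(a) Take binary logit shocks, $B=1$ and $\kappa\ge1$. For all small enough $\varepsilon$ there is a state space on which every method with width at most $\kappa\varepsilon$ has expected cost at least $c\kappa^{-1}\log^2(1/\varepsilon)\,N(M,\varepsilon)$ in some model $M$. Here $N(M,\varepsilon)$ can be taken arbitrarily large.*

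*(b) Without shocks, part (a) holds with $1/\varepsilon$ in place of $\log^2(1/\varepsilon)$.*

*(c) For every $B\ge10$ there are a choice set, a pilot with $h=2B$, and a family of logit models with $N(M,0.1)\le1$, such that every method with width at most $0.2$ has expected cost at least $e^{B/2}/2$ in one of these models.*

*(d) There are Lipschitz classes with binary logit shocks and $B=1$, and families of models in them with $N^\circ(M,0)\le2$, on which the worst expected cost of width $1/2$ is arbitrarily large.*

By Theorem 1 and part (a), the largest saving that advice can produce is of order exactly $\log^2(1/\varepsilon)$. Part (b) shows that the shocks are responsible for this. Part (c) shows that the exponential dependence on $h$ is real, so advice can be very valuable when the pilot is coarse. Part (d) shows that $\mathcal M^+$ cannot in general be replaced by $\mathcal M$.

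## 3 Set Estimation and Robust Inference

Given data $(S_t,D_t)_{t=1}^n$, the log-likelihood of the choices is
$$\mathcal L(\theta)=\sum_{t=1}^n\log\partial_{D_t}G\big(Q_\theta(S_t,\cdot)\big).$$
If transitions are estimated in a first stage, $M$ denotes the model with the estimates plugged in. The likelihood-ratio set that an exact solution would deliver is
$$\Theta(c)=\Big\{\theta:2\sup_{\theta'}\big(\mathcal L(\theta')-\mathcal L(\theta)\big)\le c\Big\}.$$

Let $\mathcal F$ consist of the differences $\mathcal L(\theta')-\mathcal L(\theta)$ for all pairs of parameters. For logit shocks these are statistics with $\Gamma=5n$. More generally, under Assumption A each $\partial_dG$ is nonnegative, nondecreasing and analytic in $q_d$, and tends to one, so it never vanishes. After shrinking $\tau$ if necessary, the differences are again statistics with $\Gamma=O(n)$.

Run Algorithm 1 with smallest certificates. Let $\underline f(\theta',\theta)$ be the lower end of the interval reported for $\mathcal L(\theta')-\mathcal L(\theta)$, and define
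$$\hat\Theta(c)=\Big\{\theta:2\sup_{\theta'}\underline f(\theta',\theta)\le c\Big\}.$$

**Theorem 3.** *Under the conditions of Theorem 1, in every sample with $N(M,\varepsilon)<\infty$ and for every $c\ge0$,*
$$\Theta(c)\subseteq\hat\Theta(c)\subseteq\Theta(c+4\varepsilon).$$
*For fixed $G$, $B$, $\beta$ and $h$, the cost is $O(\log^2(n/\varepsilon))$ times that of any method that is robust for $\mathcal M^+$ and bounds the same likelihood ratios to within $\varepsilon$.*

*Suppose also that $\varepsilon\to0$ as $n\to\infty$, that finite certificates exist, and that the exact likelihood-ratio statistic at the true parameter has a continuous limiting distribution with $1-\alpha$ quantile $c$. Then the coverage of $\hat\Theta(c)$ tends to $1-\alpha$.*

In particular, $\hat\Theta(0)$ is a set estimator that contains every exact maximum likelihood estimate. Upper and lower log-likelihoods of the kind in Deaner (2020), when valid over $\mathcal M^+$, give intervals for the same statistics. The comparison therefore applies to them, whatever approximate value function they start from.

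Less accuracy may be acceptable far from the maximum. One can allow for this by dividing each statistic by any chosen weight of at least one, which leaves $\Gamma$ and Theorem 1 unchanged.

## 4 Computation

Algorithm 1 searches over models and certificates, and we do not claim that it is fast. We now ask when comparable performance is possible in polynomial time.

Consider a *scalar* series class, $M_c=\bar M+\sum_{j=1}^Jc_jb_j$ with known $b_j$ and unknown $c\in[-1,1]^J$, and a finite family $\mathcal F$. For each $f$, let $P_f$ be the second-order Taylor polynomial of $c\mapsto f(M_c)$ at zero, with rounding error at most $\varepsilon/4$ on the cube. It comes from differentiating the pilot's Bellman equation and requires no evaluations.

**Algorithm 2.**

1. For each $f$, substitute the evaluated coefficients into $P_f$. Write the result as $p_0+\ell^\top c+c^\top Hc$, where $H$ is symmetric and $c$ collects the remaining coefficients.
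2. Among diagonal matrices $\Delta$ with $-\Delta\preceq H\preceq\Delta$, find one whose trace is within ten percent of the minimum. Put $\pi_j=|\ell_j|+\Delta_{jj}$ and $\Pi=\sum_j\pi_j$.
3. If $\Pi\le10\varepsilon$ for every $f$, report the intervals $p_0\pm(\Pi+\varepsilon/2)$. Otherwise take an $f$ with $\Pi>10\varepsilon$, evaluate coefficient $j$ with probability $\pi_j/\Pi$, and return to Step 1.

Step 2 is a semidefinite program. It is an algorithmic use of Grothendieck's inequality, as in Alon and Naor (2006).

**Theorem 4.** *(a) Suppose Assumption A holds and*
$$h\le\frac r2\min\Big\{1,\Big(\frac{\varepsilon}{\Gamma\tau}\Big)^{1/3}\Big\}.$$
*Then Algorithm 2 is robust for the scalar series class and reports intervals of width at most $21\varepsilon$. Its expected cost is at most $3600\,N(M,\varepsilon)$. Given the polynomials $P_f$, it runs in polynomial time.*

*(b) For every $\kappa\ge1$ there are $a,h_0>0$ such that the following holds for each rational $h\in(0,h_0]$ and $\varepsilon=ah^3$. Consider explicitly described scalar series classes of finite binary logit models, with $B=1$, $\beta=1/2$, pilot error $h$, and a single value difference. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time robust method without advice attains width $\kappa\varepsilon$ on all of them at expected cost at most $\sqrt J\,(N(M,\varepsilon)+1)$.*

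A pilot that is far less accurate than the final bounds thus suffices to choose the remaining evaluations nearly optimally. The cube root marks the point at which third-order interactions between errors begin to matter.

## 5 Conclusion

For the classes studied here, and with analytic choice probabilities, an approximate solution can reduce the evaluations needed for certain error bounds by at most a squared logarithm, up to a constant governed by the pilot error. Once the pilot is moderately accurate, a grid too large to evaluate cannot be made much smaller by a better approximation. Large savings must come from stronger prior knowledge or from allowing the bounds a small probability of failure.

We have not optimized the constants, and our polynomial-time procedure covers only scalar series classes. Shape restrictions such as convexity of the value function need not survive the splicing in our proof. Whether they make approximations more valuable remains open.

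## Appendix: Proofs

We use two classical facts (Rivlin, 1990). Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. If a real polynomial $q$ of degree at most $m$ is bounded by one on $[-1,1]$, then $|q'|\le m^2$ there (Markov's inequality), and $|q(y)|\le\mathsf T_m(y)\le(2y)^m$ for $y\ge1$.

Theorem 1 rests on three lemmas. The first extends the statistics to complex primitives.

**Lemma 1.** *Let $U\subseteq\mathbb C^k$ be open. Let $M_t$ be a polynomial in $t$ whose coefficients are measurable signed primitives of finite norm. Suppose that for each $t\in U$ there is a model $M'_t$ with $\|M_t-M'_t\|\le r$. Then for each $f\in\mathcal F$ there is a holomorphic function on $U$, written $f(M_t)$, that has its usual value whenever $M_t$ is a model and satisfies*
$$|f(M_t)-f(M'_t)|\le\Gamma\tau/2 .$$

*Proof.* Fix $\theta$ and $t$. Let $T_t$ and $T'$ be the Bellman operators of $M_t$ and $M'_t$, and let $Q_t^i$ and $Q'^i$ be their $i$th iterates from zero. On functions with $Q(s,\cdot)\in\mathcal N$ for all $s$, the operator $T_t$ is Lipschitz in the supremum norm with constant
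$$\Big(\beta+\frac rB\Big)\Big(1+\frac{1-\beta}4\Big)\le\frac{1+\beta}2 ,$$
where we used $\tau\le B$. Since $|Q'^i|\le B$, we also have $|T_t[Q'^i]-T'[Q'^i]|\le r$. Hence $|Q_t^i-Q'^i|\le\tau/2$ implies
$$|Q_t^{i+1}-Q'^{i+1}|\le\frac{1+\beta}2\cdot\frac\tau2+r\le\frac\tau2 .$$
By induction this bound holds for all $i$. So all the iterates are well defined and take values in $\mathcal N$, and they converge geometrically, uniformly in $x$ and $t$.

The iterates $Q_t^i$ do not depend on the choice of $M'_t$. By induction each $Q^i_t(x)$ is holomorphic in $t$, because integrals of uniformly bounded holomorphic functions against finite measures are holomorphic. The limit is therefore holomorphic. Substituting it into $f$ proves the lemma. ∎

The second lemma shows that a bounded holomorphic function cannot single out one vertex of a large cube. For $0<w\le1/2$, let $\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<w\}$.

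**Lemma 2.** *Let $F$ be holomorphic on $\Omega^R$, with $F(0)$ real and $|F|\le\Lambda$. Suppose that $|F(v)|\le\varepsilon\le\Lambda$ for all nonzero $v\in\{0,1\}^R$. If $R\ge6m^2$, where*
$$m=\big\lceil2e^{2/w}\big(2/w+\log(8\Lambda/\varepsilon)\big)\big\rceil,$$
*then $|F(0)|\le2\varepsilon$.*

*Proof.* Put $a=w/2$, $b=1-e^{-1-1/a}$ and $\chi(\zeta)=-a\log(1-b\zeta)$. For $|\zeta|<1$, the real part of $\chi(\zeta)$ lies in $(-a\log2,\,1+a)$ and the imaginary part in $(-a\pi/2,\,a\pi/2)$. So $\chi$ maps the unit disk into $\Omega$. Moreover $\chi(0)=0$ and $\chi(\sigma)=1$, where
$$\sigma=(1-e^{-1/a})/b,\qquad 1-\sigma\ge\tfrac12e^{-2/w}.$$

Expand $F(\chi(\zeta_1),\dots,\chi(\zeta_R))=\sum_kH_k(\zeta)$, with $H_k$ homogeneous of degree $k$. For a vertex $v\in\{0,1\}^R$, Cauchy's estimate along the line through $v$ gives $|H_k(v)|\le\Lambda$, and we have $F(v)=\sum_k\sigma^kH_k(v)$. The terms with $k>m$ sum in absolute value to at most
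$$\Lambda\sigma^m/(1-\sigma)\le\varepsilon/4 .$$
So the real part $P$ of $\sum_{k\le m}\sigma^kH_k$ is a real polynomial of degree at most $m$ with $P(0)=F(0)$ and $|P|\le5\varepsilon/4$ at all other vertices.

Over the vertices with $k$ ones, a monomial in $i$ distinct variables has average $\binom ki/\binom Ri$. Hence the average of $P$ over these vertices is $q(k)$ for a polynomial $q$ of degree at most $m$. We have $q(0)=F(0)$ and $|q(k)|\le5\varepsilon/4$ for $k=1,\dots,R$.

Let $\bar q$ be the maximum of $|q|$ on $[0,R]$. Every point of this interval is within one of $\{1,\dots,R\}$, so Markov's inequality gives
$$\bar q\le\frac{5\varepsilon}4+\frac{2m^2}R\bar q\le\frac{5\varepsilon}4+\frac{\bar q}3 .$$
Thus $\bar q\le15\varepsilon/8$. ∎

The third lemma constructs the switches.

**Lemma 3.** *Let $A_0\subseteq\dots\subseteq A_R$ be finite. Let $Y,Z_1,\dots,Z_R\in\mathcal M$, where $Z_i$ agrees with $Y$ on $A_{i-1}$. There is a polynomial family $Y_t$, $t\in\mathbb C^R$, with the following properties.*

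1. *$Y_0=Y$, and $Y_t$ is a model for $t\in[0,1]^R$.*
2. *If $t\in[0,1]^R$ and $\|t'-t\|_\infty\le\delta\le1/2$, then $\|Y_{t'}-Y_t\|\le32h\delta$.*
3. *If $v\in\{0,1\}^R$ has its first one in position $i$, then $Y_v\in\mathcal M^+$ and $Y_v$ agrees with $Z_i$ on $A_i$.*

*Proof.* In a series class, for $j\in A_i\setminus A_{i-1}$ let the $j$th term of $Y_t$ be $1-t_i$ times that of $Y$ plus $t_i$ times that of $Z_i$. Leave the other terms as in $Y$. All three properties are immediate.

In a Lipschitz class, let $d_i(x)=\rho(x,A_i)$. These functions are 1-Lipschitz and nonincreasing in $i$, and $d_0\le h$. Since $Z_i-Y$ is 2-Lipschitz and vanishes on $A_{i-1}$,
$$\|Z_i(x)-Y(x)\|\le2d_{i-1}(x).\tag{1}$$
Let $a_i=d_i/d_{i-1}\in[0,1]$, with $a_i=1$ where $d_{i-1}=0$. The identity
$$d_{i-1}(x)\big(a_i(x)-a_i(x')\big)=d_i(x)-d_i(x')+a_i(x')\big(d_{i-1}(x')-d_{i-1}(x)\big)$$
shows that, when $d_{i-1}(x)>0$,
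$$|a_i(x)-a_i(x')|\le2\rho(x,x')/d_{i-1}(x).\tag{2}$$
Define
$$w_i(t,x)=t_i\,\big(1-4a_i(x)\big)_+\cdot4\int_{1/4}^{1/2}\prod_{j<i:\,a_j(x)\le y}(1-t_j)\,dy,$$
$$Y_t(x)=Y(x)+\sum_{i=1}^Rw_i(t,x)\big(Z_i(x)-Y(x)\big).$$

*Property 1.* Fix $t\in[0,1]^R$ and $y\in[1/4,1/2]$. We have $(1-4a_i)_+\le1\{a_i\le y\}$, and
$$\sum_{i:\,a_i\le y}t_i\prod_{j<i:\,a_j\le y}(1-t_j)=1-\prod_{j:\,a_j\le y}(1-t_j)\le1 .$$
So the weights are nonnegative and sum to at most one. Thus $Y_t(x)$ is a convex combination of $Y(x),Z_1(x),\dots,Z_R(x)$. It follows that $Y_t$ is a model and $Y_t(x)\in\mathcal C(x)$.

*Property 2.* Fix $x$. Only indices with $a_i(x)\le1/2$ enter the weights. If $i$ is the $\ell$th such index, then $d_{i-1}(x)\le2^{1-\ell}h$. Also, $w_i$ is a number in $[0,1]$ times an average of products of at most $\ell$ factors, each of the form $t_j$ or $1-t_j$. Moving from $t$ to $t'$ therefore changes $w_i$ by at most
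$$(1+\delta)^\ell-1\le\ell\delta(3/2)^{\ell-1}.$$
By (1), $Y_t(x)$ changes by at most $2h\delta\sum_{\ell\ge1}\ell(3/4)^{\ell-1}=32h\delta$.

*Property 3.* At a vertex $v$,
$$w_k(v,x)=v_k\,\big(1-4a_k(x)\big)_+\min\big\{1,(4\mu_k(x)-1)_+\big\},$$
where $\mu_k=\min\{a_j:j<k,\ v_j=1\}$, and $\mu_k=1$ if this set is empty. If $w_j(v,x)\ne0$, then $v_j=1$ and $a_j(x)<1/4$, so all later weights vanish at $x$. Hence at most one weight is nonzero at each point.

Suppose $w_k(v,x)\ne0$. Then $d_{j-1}(x)\ge d_{k-1}(x)>0$ for all $j\le k$, and (2) gives
$$|w_k(v,x)-w_k(v,x')|\le16\rho(x,x')/d_{k-1}(x)\quad\text{for every }x'.$$
Combine this with (1), the bound $w_k\le1$, and the Lipschitz constant of $Z_k-Y$. It follows that $w_k(Z_k-Y)$ changes by at most $34\rho(x,x')$ between $x$ and $x'$. For any two points, at most two terms of the sum are nonzero at either. So $Y_v$ is Lipschitz with constant $1+2\cdot34\le70$, and $Y_v\in\mathcal M^+$.

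Finally, let $i$ be the position of the first one in $v$, and take $x\in A_i$. Weights with $k<i$ vanish because $v_k=0$. Weights with $k>i$ vanish because $d_{k-1}(x)=0$. If $d_{i-1}(x)>0$, then $a_i(x)=0$ and $w_i=1$. If $d_{i-1}(x)=0$, then $Y(x)=Z_i(x)$ by (1). In both cases $Y_v(x)=Z_i(x)$. ∎

**Proof of Theorem 1.** Put $w=\min\{1/2,\,r/(32h)\}$ and $\Lambda=3B\Gamma$, and let $m$ be as in Lemma 2. Since $2/w=\max\{4,64h/r\}$, the integer $6m^2$ is at most the stated bound for a suitable absolute $C$. We may therefore take $R=6m^2$.

Suppose Step 3 has been carried out $R$ times. Let $Y,Y'\in\mathcal M$ agree with the true model on $A_R$. Each $Z_i$ agrees with both on $A_{i-1}$, so Lemma 3 gives families $Y_t$ and $Y'_t$. For $t\in\Omega^R$, properties 1 and 2 place each of $Y_t$ and $Y'_t$ within $32hw\le r$ of a model.

Fix $f\in\mathcal F$. By Lemma 1,
$$F(t)=f(Y_t)-f(Y'_t)$$
is holomorphic on $\Omega^R$. The values of $f$ in two models differ by at most $2B\Gamma$, so $|F|\le2B\Gamma+\Gamma\tau\le\Lambda$.

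Let $v$ be a nonzero vertex with its first one in position $i$. By property 3, both $Y_v$ and $Y'_v$ lie in $\mathcal M^+$ and agree with $Z_i$ on $A_i$. This set contains an $\varepsilon$-certificate for $Z_i$, so $|F(v)|\le\varepsilon$. Lemma 2 now gives
$$|f(Y)-f(Y')|=|F(0)|\le2\varepsilon .$$
Since $f$, $Y$ and $Y'$ were arbitrary, the algorithm stops at the next Step 1.

The true model is always a candidate in Step 2. So with smallest certificates each round costs at most $N(M,\varepsilon)$. ∎

**Proof of Corollary 1.** Let $A$ attain $N^\circ(M,\varepsilon)$, which we may assume is finite. Let $Y\in\mathcal M(70)$ agree with $M$ on $A$, so that $\|Y-M\|\le71h$. Put $\varrho=71h/r\le1/2$ and
$$\phi(z)=f\big(M+z(Y-M)\big)-f(M).$$
By Lemma 1, $\phi$ is holomorphic and bounded by $\Gamma\tau/2$ for $|z|<1/\varrho$. For $z\in[0,1/140]$, the model $M+z(Y-M)$ lies in $\mathcal M(1)$ and agrees with $M$ on $A$, so $|\phi(z)|\le\varepsilon$.

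Choose the integer $m\ge0$ with $\varrho^{m+1}<\varepsilon/(\Gamma\tau)\le\varrho^m$. By Cauchy's estimates, the Taylor polynomial of $\phi$ of degree $m$ is within $\Gamma\tau\varrho^{m+1}<\varepsilon$ of $\phi$ on $[0,1]$. It is thus bounded by $2\varepsilon$ on $[0,1/140]$, and so by $2\varepsilon\mathsf T_m(279)$ at $z=1$. Hence
$$|f(Y)-f(M)|\le3\varepsilon\cdot560^m\le3\varepsilon(\Gamma\tau/\varepsilon)^\eta .$$
Applying this to two models $Y$ and $Y'$ completes the proof. ∎

**Proof of Theorem 2.** We say that a choice *stops with payoff* $a$ if it has $u=a$ and $K=0$. A state *pays* $a$ if every choice there stops with payoff $a$. Payoffs not specified are zero. The statistic is $f=Q(s_0,1)-Q(s_0,0)$ at a root state $s_0$.

*Construction for (a) and (b).* Let $k\ge2$, $m\ge1$, and let $I\ge2m$ be even. There are $kI$ leaf states. Of these, $I$ are *good* and pay $1$, and the rest pay $-1$. There are also at most $2m+1$ middle states. At middle state $j$, choice 0 stops with payoff $a_j\in[-1,1]$, and choice 1 has $K$ equal to one half of the uniform distribution on the leaves.

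Take numbers $c_j$ whose positive parts and negative parts each sum to at most one. At the root, choice 1 puts mass $c_j^+/2$ on middle state $j$, and choice 0 puts mass $c_j^-/2$ on it. The pilot is one root pair. In any model that agrees with this one away from the leaves,
$$f=\frac12\sum_jc_j\,G(a_j,z/2),$$
where $z\in[-1,1]$ is the average of $G(Q(s,\cdot))$ over the leaves. The true value of $z$ is $z_0=-1+2/k$. We will choose the $a_j$ and $c_j$ so that
$$f\text{ varies by at most }\varepsilon\text{ on }[z_0,1],\qquad f(z)-f(z_0)>\kappa\varepsilon\ \text{ for }z\le-1+1/k.\tag{3}$$

Given (3), evaluating the root, the middle states and the good leaves shows that $z\ge z_0$. So $N(M,\varepsilon)\le4m+4+2I\le6I$.

On the other hand, suppose a set of evaluations touches at most $I/2$ good leaves. Making every untouched leaf pay $-1$ gives a model that agrees with the evaluations and has $z\le-1+1/k$. So width $\kappa\varepsilon$ requires touching more than $I/2$ good leaves. In particular $N(M,\varepsilon)>I/2$.

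Now place the good leaves uniformly at random. For a method without advice, the untouched leaves are always exchangeable. The expected number of leaves it touches to find $I/2$ good ones is therefore
$$\frac I2\cdot\frac{kI+1}{I+1}\ge\frac{kI}3 .$$
So for some placement the expected cost is at least $(k/18)N(M,\varepsilon)$. It remains to achieve (3) with $k$ large.

*(a)* Put $p=1/(1+e^{z/2})$ and $a_j=\log(1+\alpha_j)$. Then $G(a_j,z/2)=G(0,z/2)+\log(1+\alpha_jp)$. If $\sum_jc_j=0$, this gives
$$f=\frac12\sum_jc_j\log(1+\alpha_jp).$$

On $[-1,1]$ we have $-dp/dz\in[1/9,1/8]$. Let $y$ be the affine function of $p$ that equals $1$ at $z=z_0$ and $-1$ at $z=1$. Its slope lies in $[8,18]$ and its intercept is at most $19$ in absolute value. Write $\mathsf T_m(y)=\sum_{i\le m}b_ip^i$. The recurrence $\mathsf T_{m+1}=2y\mathsf T_m-\mathsf T_{m-1}$ gives $\sum_i|b_i|\le75^m$.

For $z\le-1+1/k$ we have $y\ge1+8/(9k)$. Since $\mathsf T_m$ is convex on $[1,\infty)$ and $\mathsf T_m'(1)=m^2$, for such $z$,
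$$\mathsf T_m(y)\ge1+\frac{8m^2}{9k}.\tag{4}$$

Let $C_0=150(4e)^2$ and $\alpha_j=j/(2mC_0)$ for $j=0,\dots,2m$. Set $b_i=0$ for $i>m$, and let $\gamma$ solve the Vandermonde system
$$\sum_j\gamma_j\alpha_j^i=(-1)^{i-1}i\,b_i,\qquad i=0,\dots,2m.$$
In particular $\sum_j\gamma_j=0$. Let $l_{ji}$ be the coefficient of the $i$th power in the Lagrange polynomial for the node $j/(2m)$. Then $\gamma_j=\sum_{i\le m}l_{ji}C_0^i(-1)^{i-1}ib_i$, and
$$\sum_{j,i}|l_{ji}|\le\sum_j\frac{2^{2m}(2m)^{2m}}{j!\,(2m-j)!}\le(4e)^{2m}.$$
Hence $\sum_j|\gamma_j|\le(4e)^{2m}C_0^m\,m\,75^m\le C_0^{2m}$.

Expand the logarithms in powers of $p$. The terms of degree at most $2m$ give $\mathsf T_m(y)-b_0$. The others total at most $C_0^{2m}\sum_{i>2m}C_0^{-i}\le1$ in absolute value. Take
$$m=\Big\lfloor\frac{\log(1/\varepsilon)}{2\log C_0}\Big\rfloor,\qquad c_j=\frac{\varepsilon\gamma_j}2,\qquad k=\Big\lfloor\frac{m^2}{7\kappa}\Big\rfloor .$$
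Then $\sum_j|c_j|\le1$, and $k\ge2$ for small $\varepsilon$. Moreover
$$f=\frac\varepsilon4\big(\mathsf T_m(y)-b_0+e(z)\big),\qquad|e(z)|\le1 .$$
On $[z_0,1]$ we have $|\mathsf T_m(y)|\le1$, which gives the first part of (3). For $z\le-1+1/k$, inequality (4) gives
$$f(z)-f(z_0)\ge\frac\varepsilon4\Big(\frac{56\kappa}9-2\Big)>\kappa\varepsilon .$$

*(b)* Now $G$ is the maximum. Use two middle states, with $(a_0,a_1)=(z_0/2,-1)$ and $(c_0,c_1)=(1,-1)$. Then $f=(z_0-z)_+/4$, so (3) holds with $k=\lfloor1/(5\kappa\varepsilon)\rfloor$.

*(c)* Let $I=\lfloor e^{B/2}\rfloor$ and $\mathcal D=\{0,\dots,I\}$. There are $I$ leaves. One special leaf pays $B$ and the rest pay $-B$. At each of two middle states, choice $i\ge1$ puts mass $1/2$ on leaf $i$. Choice 0 stops with payoff $0$ at the first middle state and $-B$ at the second. At the root, choice 1 puts mass $1/2$ on the first middle state, and the other choices put mass $1/2$ on the second. The pilot consists of all pairs away from the leaves.

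Let $W_i$ be the value of $G(Q(s,\cdot))$ at leaf $i$. Then
$$f=\frac12\log\frac{1+\Sigma}{e^{-B}+\Sigma},\qquad\Sigma=\sum_ie^{W_i/2}.$$
One evaluation at the special leaf shows that its $W_i$ is at least $B-\log(I+1)\ge B/2-\log2$. Then $0\le f\le1/(2\Sigma)\le e^{-B/4}<0.1$, so $N(M,0.1)\le1$.

If instead every leaf pays $-B$, then $\Sigma\le1$ and $f>0.3$. So width $0.2$ requires touching the special leaf. When that leaf is placed at random, this takes at least $(I+1)/2\ge e^{B/2}/2$ evaluations on average.

*(d)* Besides the root there are $I$ ordinary states and $I$ hubs, with $I$ a multiple of four. The two pairs at any non-root state are at distance zero. An ordinary pair and a hub pair are at distance one. All other distances are two. One hub pays $1$, another pays $-1$, and all other non-root states pay $0$. At the root, choice 0 stops with payoff zero, and choice 1 has $K$ equal to one half of the uniform distribution on ordinary states. The pilot is the two root pairs.

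After the two special hubs are evaluated, each ordinary pair must satisfy $|u-1|+|K|\le1$ and $|u+1|+|K|\le1$. This forces $u=0$ and $K=0$, so $N^\circ(M,0)\le2$.

Place the special hubs at random. With probability at least $1/2$, the first $I/4$ evaluations of a method miss both. These evaluations are then consistent with two models in $\mathcal M$ in which all hubs pay zero: the untouched ordinary states all pay $1$ in one and $-1$ in the other. The statistics of these models differ by at least $3/4$. So the expected cost of width $1/2$ is at least $I/8$. ∎

**Proof of Theorem 3.** The reported intervals satisfy
$$\mathcal L(\theta')-\mathcal L(\theta)-2\varepsilon\le\underline f(\theta',\theta)\le\mathcal L(\theta')-\mathcal L(\theta).$$
Taking suprema over $\theta'$ gives the inclusions. The cost bound is Theorem 1 with $\Gamma=O(n)$, together with the characterization of $N(M,\varepsilon)$ in Section 1. Under the last assumptions, the coverage of both $\Theta(c)$ and $\Theta(c+4\varepsilon)$ tends to $1-\alpha$. ∎

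**Proof of Theorem 4.** *(a)* For $c\in[-1,1]^J$, apply Lemma 1 to $z\mapsto M_{zc}$ on $|z|<r/h$, comparing with $\bar M$. By Cauchy's estimates, the Taylor terms of order three and above total at most $\Gamma\tau(h/r)^3\le\varepsilon/8$ at $z=1$. So $|P_f(c)-f(M_c)|\le\varepsilon/2$ on the cube.

Since $|\ell^\top c+c^\top Hc|\le\Pi$ on the cube, the reported intervals are valid and have width at most $21\varepsilon$. There are at most $J$ evaluations, and each step takes polynomial time.

Now consider a step with $\Pi>10\varepsilon$. Let $P$ be the restricted polynomial and $\omega$ the width of its range on the cube. Comparing $P(c)$ with $P(-c)$ gives $2\|\ell\|_1\le\omega$. Averaging them shows that $q(c)=c^\top Hc$ has a range of width at most $\omega$. Since
$$x^\top Hy=q\Big(\frac{x+y}2\Big)-q\Big(\frac{x-y}2\Big),$$
we get $|x^\top Hy|\le\omega$ for all $x,y$ in the cube.

Grothendieck's theorem (see Pisier, 2012) states that, under this bound, there are probability vectors $\mu$ and $\mu'$ with
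$$|x^\top Hy|\le1.79\,\omega\Big(\sum_j\mu_jx_j^2\Big)^{1/2}\Big(\sum_j\mu'_jy_j^2\Big)^{1/2}$$
for all real $x,y$. So the diagonal matrix with entries $1.79\,\omega(\mu_j+\mu'_j)/2$ is feasible in Step 2. Therefore $\operatorname{tr}\Delta\le2\omega$ and $\Pi\le5\omega/2$.

Let $A^*$ be a smallest certificate for the true model. Let $\varphi$ be the probability that the next evaluation falls in $A^*$. For $c$ in the cube, let $c^*$ replace its coordinates in $A^*$ by their true values. The constraint $-\Delta\preceq H\preceq\Delta$ implies $|x^\top Hy|^2\le(x^\top\Delta x)(y^\top\Delta y)$. Hence
$$|P(c)-P(c^*)|\le2\varphi\Pi+|(c-c^*)^\top H(c+c^*)|\le2\varphi\Pi+4\sqrt\varphi\,\Pi\le6\sqrt\varphi\,\Pi .$$
Because $A^*$ is a certificate and $P_f$ is within $\varepsilon/2$ of $f$, the values $P(c^*)$ vary by at most $2\varepsilon$. Thus
$$\tfrac25\Pi\le\omega\le2\varepsilon+12\sqrt\varphi\,\Pi .$$
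With $\Pi>10\varepsilon$, this gives $\varphi\ge1/3600$. Each evaluation therefore reveals a new element of $A^*$ with conditional probability at least $1/3600$. This can happen at most $|A^*|$ times, so the expected cost is at most $3600|A^*|$.

*(b)* We use Håstad's (2001) theorem on linear equations modulo two, in the following form. Let $p$ be an average of monomials $\pm y_iy_jy_l$, each in three distinct variables among $y_1,\dots,y_k$. For every $\delta>0$ it is NP-hard to distinguish $\max p\ge1-\delta$ from $\max p\le\delta$, where the maximum is over $\{-1,1\}^k$. Since $p$ is multilinear and odd, its range on $[-1,1]^k$ is $[-\max p,\max p]$. Take $\delta=1/(10\kappa)$.

Given $p$, create $L=400k$ leaves for each variable, so that $J=kL$ and $\sqrt J=L/20$. Leaf $j$ pays $hc_j$. All other primitives will be known, so the pilot error is $h$. Let $y_i$ be the average of $c_j$ over the leaves of variable $i$.

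Create a middle state for each monomial and each subset $E$ of its three variables. There, choice 0 stops with payoff $1$. Choice 1 spreads mass $1/6$ uniformly over the leaves of each variable in $E$. The value of this state is $g(\frac h6\sum_{i\in E}y_i)$, where $g(v)=G(1,v)$. Give the state the sign of its monomial times $(-1)^{3-|E|}$. At the root, choice 1 spreads mass $1/2$ uniformly over the positive middle states, and choice 0 does the same over the negative ones.

The third-difference identity
$$\sum_{E\subseteq\{1,2,3\}}(-1)^{3-|E|}g\Big(\sum_{i\in E}v_i\Big)=v_1v_2v_3\int_{[0,1]^3}g'''(t\cdot v)\,dt$$
shows that the value difference at the root is
$$f=\gamma h^3\big(p(y)+e(y)\big),\qquad\gamma=\frac{g'''(0)}{8\cdot6^3}>0,$$
where $|e|$ is at most an absolute constant times $h$. Choose $h_0\le1$ so that $|e|\le\delta$, and a rational $a\in[4\delta\gamma,5\delta\gamma]$.

Suppose a method as in the statement exists, and run it on the model $c=0$.

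If $\max p\le\delta$, then $f$ varies by at most $4\delta\gamma h^3\le\varepsilon$ over the whole class, so $N(M,\varepsilon)=0$. The expected cost is then at most $L/20$. With probability at least $1/2$, the method stops after at most $L/10$ evaluations.

If $\max p\ge1-\delta$, then after at most $L/10$ evaluations $y$ can still be any point of $[-0.9,0.9]^k$. The range of $f$ then has width at least
$$\gamma h^3\big(2(0.9)^3(1-\delta)-2\delta\big)>\gamma h^3>\kappa\varepsilon ,$$
so the method cannot have stopped.

Counting the method's evaluations therefore solves an NP-hard problem in randomized polynomial time, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
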